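# Tail-index estimation for randomly right-truncated heavy-tailed data when the number of lost observations is known

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semiparametric tail-index estimator of Mancer, Necir and Benchaira uses a parametric model for the truncation law, yet it has the same limit distribution as its nonparametric competitors. We ask whether the model becomes useful once the number of lost observations is known. Let $\gamma_1$ and $\gamma_2$ be the tail indices of the truncated and the truncating variable. If $\gamma_1\le\gamma_2$, this number carries no first-order information. If $\gamma_1>\gamma_2$, it divides the smallest attainable asymptotic variance by exactly $(\gamma_1/\gamma_2)^2$, and neither the number nor the model gives this gain without the other. One closed-form estimator attains the bound for all $\gamma_1,\gamma_2$. Exact minimax limits over Hall–Welsh classes show that the gain does not come from fixing the sample fraction. For complete data with a known mean, the same construction lowers Hill's variance $\gamma^2$ to $\min(\gamma,1-\gamma)^2$.

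## 1. Introduction

Consider $N$ independent copies $(\mathbf X_i,\mathbf Y_i)$ of a pair of independent positive random variables with continuous distribution functions (df's) $F$ and $G$. A pair is recorded if $\mathbf X_i\le\mathbf Y_i$, which has probability $p=\int\overline G\,dF$, and is lost otherwise. We write $(X_i,Y_i)$, $i\le n$, for the recorded pairs and $X_{1:n}\le\dots\le X_{n:n}$ for the ordered $X_i$.

The tails $\overline F$ and $\overline G$ are regularly varying with indices $-1/\gamma_1$ and $-1/\gamma_2$, where $\gamma_1,\gamma_2>0$. In particular $0<p<1$. Put
$$\alpha_j:=1/\gamma_j,\quad \alpha:=\alpha_1+\alpha_2=:1/\gamma,\quad r:=\gamma_1/\gamma_2,\quad m:=\max(1,r),\quad q:=1-1/m .$$
The second-order condition on $F$ asks that, for some $\rho<0$ and some $A(s)\to0$ of eventually constant sign,
$$\lim_{s\to\infty}\frac{\overline F(sx)/\overline F(s)-x^{-\alpha_1}}{A(s)}=x^{-\alpha_1}\frac{x^{\rho\alpha_1}-1}{\rho\gamma_1},\qquad x>0. \tag{1.1}$$
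The sample fraction $k=k_N$ satisfies $k\to\infty$ and $k/N\to0$. We set $\hat t:=X_{n-k:n}$ and define $t=t_N$ by
$$N\int_t^\infty\overline G\,dF=k. \tag{1.2}$$

Gardes and Stupfler (2015) estimated $\gamma_1$ by combining the Hill estimators of $\gamma$ and $\gamma_2$. When the error of the second one is negligible, the delta method gives the asymptotic variance $\gamma_1^2(1+r)^2$. Worms and Worms (2016) and Benchaira et al. (2016) used product-limit integrals instead. For $r<1$, the latter obtained the variance
$$\gamma_1^2\,\frac{1+r^2}{(1+r)(1-r)^3}. \tag{1.3}$$
Mancer et al. (2021) assumed a parametric model $G=G_\theta$ and used Wang's (1989) estimator of $F$, which gives a Hill estimator with weights $1/\overline G_{\hat\theta}(X_i)$. They also need $r<1$, and they find the same limit process as Benchaira et al., hence the variance (1.3).

None of these estimators uses $N$. Yet $N$ may be known although nothing else is known about the lost pairs. In warranty data, for instance, it is the number of items sold (Hu et al., 1998). *Does this single integer help to estimate $\gamma_1$?* We have not found the question in the literature. The answer is given by the following table of local minimax variances (Theorem 2.3).

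| | $N$ unknown | $N$ known |
|---|---|---|
| $G$ unknown | at least $\gamma_1^2(1+r)^2$ | at least $\gamma_1^2(1+r)^2$ |
| $G$ parametric or known | $\gamma_1^2(1+r)^2$ | $\gamma_1^2\{1+\min(r,1/r)\}^2$ |

Thus $N$ helps precisely when $\gamma_1>\gamma_2$, and only together with information on $G$. The optimal variance is then below $4\gamma_1^2$. As $r\to\infty$ its ratio to the complete-data value $\gamma_1^2$ tends to one, whereas without $N$ that ratio diverges.

To construct the estimator, we start from
$$S_N(x):=1-\frac1N\sum_{i=1}^n\frac{\mathbf 1(X_i\le x)}{\overline G_{\hat\theta}(X_i)},$$
which estimates $\overline F(x)$ from the observations *below* $x$. It does not vanish at infinity, so Hill's functional cannot be applied to it. We damp it by a power and mix it with an estimator based on the observations above $x$:
$$T_N(x):=\frac{1-\hat q}{N}\sum_{i=1}^n\frac{X_i^{-\hat b}\,\mathbf 1(X_i>x)}{\overline G_{\hat\theta}(X_i)}+\hat q\,x^{-\hat b}S_N(x).$$
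Here $1/\hat b$ is the tail index of $G_{\hat\theta}$, and
$$\hat q:=2k\Big/\sum_{i=1}^n\min\bigl\{1,\ \overline G_{\hat\theta}(\hat t)/\overline G_{\hat\theta}(X_i)\bigr\}^2 .$$
Since $T_N$ estimates a regularly varying function of index $-\alpha_1-\hat b$, we define
$$H_N:=\int_1^\infty\frac{T_N(\hat tx)}{T_N(\hat t)}\frac{dx}{x},\qquad \tilde\gamma_1:=\frac1{1/H_N-\hat b}.$$
With
$$\Sigma_j:=\sum_{i=n-k+1}^n\frac{(X_{i:n}/\hat t)^{-\hat b}\log^j(X_{i:n}/\hat t)}{\overline G_{\hat\theta}(X_{i:n})},\qquad U:=N-\sum_{i=1}^{n-k}\frac1{\overline G_{\hat\theta}(X_{i:n})},$$
integration gives
$$H_N=\frac{(1-\hat q)\Sigma_1+\hat q(U-\Sigma_0)/\hat b}{(1-\hat q)\Sigma_0+\hat qU},\qquad 
\tilde\gamma_1=\frac{(1-\hat q)\Sigma_1+\hat q(U-\Sigma_0)/\hat b}{\Sigma_0-(1-\hat q)\hat b\,\Sigma_1}. \tag{1.4}$$
Replacing $\hat q$ by $0$ yields $\check\gamma_1:=\Sigma_1/(\Sigma_0-\hat b\Sigma_1)$, which does not involve $N$ and serves as a benchmark. Both estimators are studied through the tail process
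$$D_N(x):=\sqrt k\left(\frac{T_N(\hat tx)}{T_N(\hat t)}-x^{-\alpha_1-\hat b}\right),\qquad x\ge1 .$$

Several ingredients are borrowed. The estimator $1-S_N$ is of Horvitz–Thompson type, and Hu et al. (1998) used it at fixed $x$. Peng (2001) estimated a heavy-tailed mean by adding a fitted tail to an empirical body, and we use that decomposition in the opposite direction. Ahmed and Einmahl (2019) reduced Hill's variance with another kind of auxiliary information, namely extra observations of tail-dependent variables. Our lower bounds follow the local approach of Hall and Welsh (1984) and Drees (2001). Matching a two-point bound by a linear statistic is as in Donoho (1994). The covariance identity (5.5) is a relative of Lévy's (1956) non-canonical representations of Brownian motion.

Section 2 states the results and Section 3 evaluates the gain. Section 4 treats complete data with a known mean. The proofs are in Section 5, and they rest on two lemmas given in the Appendix.

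## 2. Main results

We make two assumptions on the truncation model.

- **[A0]** $\hat\theta-\theta=O_{\mathbf P}(N^{-1/2})$.
- **[A1]** There is a constant $K$ such that, for all $\vartheta$ near $\theta$, $\overline G_\vartheta$ is regularly varying and $|\log\overline G_\vartheta(y)-\log\overline G_\theta(y)|\le K|\vartheta-\theta|\log(2+y)$ for all $y>0$.

The conditional maximum likelihood estimator satisfies [A0] under the regularity conditions assumed by Mancer et al. (2021). Condition [A1] is a locally uniform counterpart of their conditions on $\partial G_\theta/\partial\theta$, and differentiation shows that it holds for their Burr and Fréchet families. Dividing [A1] by $\log y$ and letting $y\to\infty$ shows that $\hat b\to\alpha_2$ in probability. We need no second-order condition on $G$.

**Theorem 2.1.** *Assume (1.1), [A0], [A1] and $\sqrt kA(t)\to\lambda\in\mathbb R$. Let $\gamma_1,\gamma_2>0$ be arbitrary and $0<\epsilon<\alpha_2/2$. Then, for the norm $\sup_{x\ge1}x^\epsilon|\cdot|$, $D_N$ converges weakly to*
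$$\frac1m\,\mathbb B(x^{-\alpha})+\lambda\Bigl(1-\frac\rho m\Bigr)\frac{1+r}{1+r-\rho}\;x^{-\alpha}\,\frac{x^{\rho\alpha_1}-1}{\rho\gamma_1},$$
*where $\mathbb B$ is a standard Brownian bridge. If $\hat q$ is replaced by $0$, the same holds with $m$ replaced by $1$.*

For $r>1$, the whole process therefore fluctuates as if $r^2k$ extremes had been observed.

**Theorem 2.2.** *Under the same assumptions,*
$$\sqrt k(\tilde\gamma_1-\gamma_1)\overset{\mathcal D}\to\mathcal N\left(\lambda\Bigl(1-\frac\rho m\Bigr)\frac{(1+r)^2}{(1+r-\rho)^2},\ \frac{\gamma_1^2(1+r)^2}{m^2}\right).$$
*The same holds for $\check\gamma_1$ with $m$ replaced by $1$.*

So for $r>1$, knowing $N$ reduces the bias as well as the variance. Both theorems remain true if $N$ is replaced in $S_N$ and $T_N$ by any $\hat N=N+O_{\mathbf P}(\sqrt N)$, such as $n/p$ when $p$ is known.

We turn to optimality. Fix $G$. Let $F_0$ have the Pareto density $f_0(x)=\alpha_1x^{-\alpha_1-1}$ on $[1,\infty)$, take $F=F_0$ in (1.2), and put $\epsilon_N:=k^{-1/3}$. We compare three states of knowledge.

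- **[K1]** Both $N$ and $G$ are known.
- **[K2]** $G$ is known. The number of pairs is an unknown integer $N'$ with $|N'/N-1|\le\epsilon_N$.
- **[K3]** $N$ is known. The truncation df is an unknown continuous $G'$ with $\sup|\overline{G'}/\overline G-1|\le\epsilon_N$.

Below, infima are over all estimators based on the recorded pairs, and suprema also run over $N'$ or $G'$ when these are unknown.

Let $\mathcal P_N$ be the class of densities $f$ on $[1,\infty)$ such that $f(x)=Cx^{-a-1}$ for $x>t$, with $|a-\alpha_1|\le\epsilon_N$, and $|f/f_0-1|\le\epsilon_N$ on $[1,2t]$.

**Theorem 2.3.** *Let $\mathcal L$ be bounded, continuous and nondecreasing on $[0,\infty)$, let $\xi$ be standard normal, and put*
$$\mathcal R_N:=\inf_{\hat\gamma}\sup_{f\in\mathcal P_N}\mathbf E\,\mathcal L\bigl(\sqrt k\,|\hat\gamma-1/a|\bigr).$$

1. *Under [K1], $\mathcal R_N\to\mathbf E\mathcal L(\gamma_1(1+r)|\xi|/m)$, and $\tilde\gamma_1$ attains the limit.*
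2. *Under [K2], $\mathcal R_N\to\mathbf E\mathcal L(\gamma_1(1+r)|\xi|)$, and $\check\gamma_1$ attains the limit.*
3. *Under [K3], $\liminf\mathcal R_N\ge\mathbf E\mathcal L(\gamma_1(1+r)|\xi|)$.*

The class $\mathcal P_N$ prescribes a threshold. In the next result, estimators may trade bias against variance freely. Fix $\beta,L>0$ and define $t$ and a real number $k$ by (1.2) together with $k=t^{2\beta}/L^2$. Let $\mathcal H_N$ be the Hall–Welsh class of densities
$$f(x)=Cx^{-a-1}\exp\varrho(x),\quad x\ge1,\qquad|\varrho(x)|\le Lx^{-\beta},\qquad|a-\alpha_1|+|C-\alpha_1|\le\epsilon_N .$$
Write $\langle g,h\rangle:=\int_0^\infty g(x)h(x)\,\alpha x^{-\alpha-1}dx$ whenever the integral converges absolutely. Let $\|\cdot\|$ be the corresponding norm, and put $e(x):=x^{\alpha_2}$. For $c>0$, let $\mathcal B$ be the set of functions $g$ with $\|g\|<\infty$ such that, for some $u\in\mathbb R$,
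$$|g(x)+c\log x-u|\le x^{-\beta}\quad\text{for all }x>0. \tag{2.1}$$
Define
$$J_0:=\inf\{\|g\|:g\in\mathcal B\},\qquad J_1:=\inf\{\|g\|:g\in\mathcal B,\ \langle g,e\rangle=0\}.$$

**Theorem 2.4.** *Let $\Phi$ be the standard normal df. The minimax error probability*
$$\inf_{\hat a}\sup_{f\in\mathcal H_N}\max_\pm\mathbf P\bigl(\pm\sqrt k(\hat a-a)\ge c\bigr)$$
*tends to $\Phi(-J_1)$ under [K1] and to $\Phi(-J_0)$ under [K2]. Under [K3] its lower limit is at least $\Phi(-J_0)$. Moreover $J_0>0$, and*
$$J_1=J_0\ \text{ if }\gamma_1\le\gamma_2,\qquad J_1\ge\frac{\gamma_1}{\gamma_2}\,J_0\ \text{ if }\gamma_1>\gamma_2 .$$

The upper bounds in Theorems 2.3 and 2.4 persist when $G$ is replaced by $G_{\hat\theta}$, provided that [A1] holds and [A0] holds uniformly over the class.

## 3. Numerical comparison

The values below come from the limit formulas, not from a simulation. The first three rows are asymptotic variances divided by $\gamma_1^2$.

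The last row compares the asymptotic mean squared errors (AMSE) of $\tilde\gamma_1$ and $\check\gamma_1$, each at its own optimal $k$. When the tails and $A$ are asymptotic to multiples of powers, $A(t)^2$ is asymptotically proportional to $(k/N)^{2|\rho|/(1+r)}$. Theorem 2.2 then gives the ratio
$$m^{-2\omega}\left(\frac{1-\rho/m}{1-\rho}\right)^{2(1-\omega)},\qquad\omega:=\frac{2|\rho|}{1+r+2|\rho|}.$$

| $r=\gamma_1/\gamma_2$ | 1/9 | 3/7 | 1 | 2 | 3 | 9 |
|---|---|---|---|---|---|---|
| Mancer et al., formula (1.3) | 1.30 | 4.44 | – | – | – | – |
| $\check\gamma_1$, optimal without $N$ | 1.23 | 2.04 | 4 | 9 | 16 | 100 |
| $\tilde\gamma_1$, optimal with $N$ | 1.23 | 2.04 | 4 | 2.25 | 1.78 | 1.23 |
| AMSE ratio for $\rho=-1$ | 1 | 1 | 1 | 0.41 | 0.28 | 0.18 |

For $r<1$ the estimator of Mancer et al. has the smaller bias $\lambda/(1-\rho)$, so we claim no uniform superiority in that range. The range $r>1$ does occur: the values fitted in their AIDS example, $\gamma_1=0.917$ and $\gamma_2=1/2.1$, give $r\approx1.9$.

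## 4. Complete data example

The construction also improves Hill's estimator when there is no truncation. Let $Z_1,\dots,Z_N$ be independent positive variables with a continuous df $P$ and a **known mean** $M$. Suppose that $\overline P$ satisfies (1.1) with a tail index $\gamma\in(0,1)$ in place of $\gamma_1$. Let $\hat\gamma^H$ be Hill's estimator with threshold $\hat t=Z_{N-k:N}$, and put
$$E_N:=\frac{NM-\sum_i\min(Z_i,\hat t)}{k\hat t},\qquad\hat q:=\frac{2k}{\sum_i\min(1,Z_i/\hat t)^2},\qquad\tilde\gamma:=\frac{(1-\hat q)\hat\gamma^H+\hat qE_N}{1+\hat qE_N}.$$

**Theorem 4.1.** *If $N\overline P(t)=k$ and $\sqrt kA(t)\to0$, then*
$$\sqrt k(\tilde\gamma-\gamma)\overset{\mathcal D}\to\mathcal N\bigl(0,\min(\gamma,1-\gamma)^2\bigr).$$

For a Pareto exponent of $3/2$, this is one quarter of Hill's variance.

## 5. Proof of Theorems

Let $\mathbb W$ be the centred Gaussian process with $\mathbf E\,\mathbb W(g)\mathbb W(h)=\langle g,h\rangle$. The transition at $r=1$ comes from
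$$\|e\mathbf 1_{(0,x]}\|^2=\frac{r+1}{r-1}\,x^{\alpha_2-\alpha_1}\ \text{ if }r>1,\qquad\|e\mathbf 1_{(0,x]}\|=\infty\ \text{ if }r\le1. \tag{5.1}$$

To obtain uniformity, we let the true df be a sequence $F_N$. We call it *close to $F$* if $\ell_N:=dF_N/dF$ satisfies $\ell_N(x)\le K\max(1,x/t)^{\alpha_1/2}$ and $\ell_N(tx)\to1$ locally uniformly in $x>0$. From now on $K$ is a generic constant. Put
$$R_N(x):=\sqrt k\,\frac{S_N(tx)-\overline F_N(tx)}{\overline F_N(t)},\qquad|\psi|_\zeta:=\sup_{x\ge\eta}x^{-\zeta}|\psi(x)|,$$
where $\eta\in(0,1)$ is fixed. Lemma 7.1 describes the limits of $R_N$, $\hat q$ and $\hat s:=\hat t/t$.

### 5.1. Proof of Theorem 2.1

Take $\eta=1/2$. We use only that $F_N$ is close to $F$ and that, for some $a_N\to\alpha_1$ and some bounded continuous $\Lambda$ on $[1/2,\infty)$,
$$\sup_{x\ge\hat s}\Bigl|\sqrt k\bigl\{\overline F_N(tx)/\overline F_N(t)-x^{-a_N}\bigr\}-\Lambda(x)\Bigr|\overset{\mathbf P}\to0. \tag{5.2}$$
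In this generality, $a_N$ replaces $\alpha_1$ in $D_N$. In the theorem itself $F_N=F$ and $a_N=\alpha_1$. The convergence in (1.1) is uniform on $[1/2,\infty)$ (de Haan and Ferreira, 2006, Theorem 2.3.9), so (5.2) holds with
$$\Lambda(x)=\lambda x^{-\alpha_1}(x^{\rho\alpha_1}-1)/(\rho\gamma_1).$$

Introduce the linear operator
$$\mathcal T_{b,q}\psi(x):=x^{-b}\psi(x)-(1-q)b\int_x^\infty y^{-b-1}\psi(y)\,dy .$$
For $a\ge0$ and $z>0$,
$$\mathcal T_{b,q}[x^{-a}]=\frac{a+qb}{a+b}x^{-a-b},\qquad\mathcal T_{b,q}[\mathbf 1(z\le x)]=qx^{-b}\mathbf 1(z\le x)-(1-q)z^{-b}\mathbf 1(z>x). \tag{5.3}$$
Hence $T_N=\mathcal T_{\hat b,\hat q}S_N$. By (5.2), uniformly in $x\ge\hat s$,
$$\frac{t^{\hat b}\,T_N(tx)}{\overline F_N(t)}=C_Nx^{-a_N-\hat b}+k^{-1/2}\bigl\{\Gamma_N(x)+o_{\mathbf P}(x^{-\hat b})\bigr\}, \tag{5.4}$$
where $\Gamma_N:=\mathcal T_{\hat b,\hat q}(\Lambda+R_N)$ and
$$C_N:=\frac{a_N+\hat q\hat b}{a_N+\hat b}\overset{\mathbf P}\to\frac{1+qr}{1+r}=\frac m{1+r}.$$

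Choose $\zeta\in(\alpha_2/2,\alpha_2-\epsilon)$. The map $(b,q,\psi)\mapsto\mathcal T_{b,q}\psi$ is continuous at $b=\alpha_2$, from $|\cdot|_\zeta$ to $|\cdot|_{-\epsilon}$. If $r>1$, we apply Lemma 7.1(ii). If $r\le1$, we write
$$\mathcal T_{\hat b,\hat q}R_N=\mathcal T_{\hat b,\hat q}(R_N-R_N(1))+\hat qR_N(1)x^{-\hat b}$$
and apply parts (i) and (iii). In both cases, (5.3) and Fubini's theorem for Wiener integrals show that $\Gamma_N$ converges weakly to
$$\Gamma(x):=\mathcal T_{\alpha_2,q}\Lambda(x)+\frac{\mathbb W(g_x)}{1+r},\qquad g_x:=(1-q)\mathbf 1_{(x,\infty)}-qx^{-\alpha_2}e\mathbf 1_{(0,x]} .$$
The paths of $\Gamma$ are continuous and are $o(x^{-\epsilon})$ at infinity.

We now identify the Gaussian part. For $r>1$ and $x\le y$, (5.1) gives
$$\langle g_x,g_y\rangle=(1-q)^2y^{-\alpha}-q(1-q)(1+r)\,y^{-\alpha_2}(x^{-\alpha_1}-y^{-\alpha_1})+q^2\frac{r+1}{r-1}\,x^{-\alpha_1}y^{-\alpha_2}.$$
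Since $q=1-1/r$, both $q(1-q)(1+r)$ and $q^2(r+1)/(r-1)$ equal $1-r^{-2}$. Therefore
$$\langle g_x,g_y\rangle=y^{-\alpha},\qquad x\le y. \tag{5.5}$$
This also holds when $q=0$. So $\mathbb W(g_x)=W(x^{-\alpha})$ for a standard Wiener process $W$.

By (5.4),
$$D_N(x)=\frac{\Gamma_N(\hat sx)-x^{-a_N-\hat b}\,\Gamma_N(\hat s)+o_{\mathbf P}(x^{-\hat b})}{C_N\hat s^{-a_N-\hat b}+o_{\mathbf P}(1)} .$$
As $\hat s\to1$ in probability, $D_N$ converges weakly to $\frac{1+r}m\{\Gamma(x)-x^{-\alpha}\Gamma(1)\}$. The random part of this limit is $\mathbb B(x^{-\alpha})/m$. The deterministic part follows from (5.3), because the coefficient corresponding to $a=\alpha_1(1-\rho)$ is $(m-\rho)/(1+r-\rho)$.

When $\hat q$ is replaced by $0$, only Lemma 7.1(i) is needed. The argument then applies to every $r$, with $q=0$ and $m=1$. ∎

### 5.2. Proof of Theorem 2.2

We have
$$\sqrt k\Bigl(H_N-\frac1{a_N+\hat b}\Bigr)=\int_1^\infty D_N(x)\,\frac{dx}x,$$
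and this functional is continuous for the norm of Theorem 2.1. Now $\int_0^1\mathbb B(s)\,ds/s$ is standard normal, and
$$\int_1^\infty x^{-\alpha-1}\frac{x^{\rho\alpha_1}-1}{\rho\gamma_1}\,dx=\frac1{(1+r)(1+r-\rho)}.$$
It follows that
$$\sqrt k\Bigl(H_N-\frac1{a_N+\hat b}\Bigr)\overset{\mathcal D}\to\mathcal N\Bigl(\frac{\lambda(1-\rho/m)}{(1+r-\rho)^2},\ \frac{\gamma^2}{m^2}\Bigr). \tag{5.6}$$
Since $1/\tilde\gamma_1-a_N=1/H_N-(a_N+\hat b)$, the variable $\sqrt k(\tilde\gamma_1-1/a_N)$ equals the left side of (5.6) multiplied by $\gamma_1^2\alpha^2+o_{\mathbf P}(1)$. As $\gamma_1\alpha=1+r$, the result follows. The proof for $\check\gamma_1$ is identical. ∎

### 5.3. Proof of Theorem 2.3

*Upper bounds.* It suffices to consider an arbitrary sequence $F_N$ in $\mathcal P_N$, with exponents $a_N$. Such a sequence is close to $F_0$.

The expected number of $X_i>tx$ is $k(1+O(\epsilon_N))$ at $x=1$, and its derivative on $[1/2,2]$ is at most $-k/K$. Chebyshev's inequality then gives $\hat s=1+O_{\mathbf P}(\epsilon_N)$.

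The difference $\overline F_N(tx)/\overline F_N(t)-x^{-a_N}$ vanishes for $x\ge1$ and is $O(\epsilon_N(1-x))$ on $[1/2,1]$. Since $\sqrt k\epsilon_N^2\to0$, (5.2) holds with $\Lambda=0$. Sections 5.1 and 5.2 give the required normal limits. Under [K2] we use them with $N'$ in place of $N$, which Lemma 7.1 allows.

*Lower bounds.* Call $h$ a *direction* if it is measurable, vanishes near $0$ and satisfies $|h(x)|\le K(1+\log_+x)$. Call it *balanced* if moreover $\langle h,e\rangle=0$. By Lemma 7.2, every direction generates a locally asymptotically normal family with information $\|h\|^2$ under [K2] and [K3]. Every balanced direction does so under [K1].

We need one approximation. Suppose that $|h|\le K(1+\log_+x)$ and $\|h\|<\infty$. Suppose also that either $\langle h,e\rangle=0$, or $r\le1$ and $h$ vanishes near $0$. Fix $x_0>0$, and for $\eta<x_0$ put
$$h_\eta:=h\mathbf 1_{(\eta,\infty)}-s_\eta\,e\mathbf 1_{(\eta,x_0]},\qquad s_\eta:=\frac{\langle h\mathbf 1_{(\eta,\infty)},e\rangle}{\|e\mathbf 1_{(\eta,x_0]}\|^2}. \tag{5.7}$$
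Then $h_\eta$ is a balanced direction. Let $\eta\to0$. In the first case the numerator of $s_\eta$ tends to $0$. In the second it is eventually constant, while the denominator diverges by (5.1). In both cases $s_\eta\to0$ and $\|h_\eta-h\|\to0$.

Under [K2] and [K3], take $h(x)=(\gamma-\log x)\mathbf 1(x>1)$, for which $\|h\|=\gamma$. Under [K1], apply (5.7) with $x_0=1$ to
$$h(x)=(\gamma+q\gamma_1-\log x)\mathbf 1(x>1)+q\gamma x^{\alpha_2}\mathbf 1(x\le1).$$
For $r\le1$ this is the previous function. For $r>1$,
$$\langle h,e\rangle=-\frac{(1+r)\gamma}{r}+q\gamma\frac{r+1}{r-1}=0,\qquad\|h\|^2=\gamma^2+q^2\gamma_1^2+q^2\gamma^2\frac{r+1}{r-1}=\gamma^2r^2 .$$
Thus $\|h_\eta\|\to\gamma m$ in either case.

For each fixed $\tau$, the density in Lemma 7.2 eventually belongs to $\mathcal P_N$, with $a=\alpha_1+\tau/\sqrt k$. Hence $\sqrt k(1/a-\gamma_1)\to-\gamma_1^2\tau$. For a locally asymptotically normal family with information $I$ and a parameter with this derivative, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) gives
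$$\liminf\mathcal R_N\ge\mathbf E\,\mathcal L\bigl(\gamma_1^2|\xi|/\sqrt I\bigr).$$
Since $\gamma_1^2/\gamma=\gamma_1(1+r)$, the three lower bounds follow, on letting $\eta\to0$ under [K1]. ∎

### 5.4. Proof of Theorem 2.4

*Step 1: the extremal functions.* For $u,v\in\mathbb R$, let $h_{u,v}(x)$ be the point of the interval
$$[\,u-c\log x-x^{-\beta},\ u-c\log x+x^{-\beta}\,]$$
nearest to $ve(x)$, and put $\phi_{u,v}:=h_{u,v}-ve$. The function $\phi_{u,v}$ is locally Lipschitz, vanishes near $0$, is nonzero for large $x$, and is $O(x^{\alpha_2})$.

The integral $\langle\phi_{u,v},1\rangle$ is continuous in $(u,v)$ and increases strictly from $-\infty$ to $\infty$ with $u$. It therefore has a unique zero $u(v)$, which is continuous in $v$. Write $h^v$ and $\phi^v$ for the corresponding functions.

Where $\phi^v>0$, $h^v$ is the lower endpoint of the interval. Where $\phi^v<0$, it is the upper endpoint. Since $\langle\phi^v,1\rangle=0$, every $g\in\mathcal B$ satisfies
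$$\langle\phi^v,g\rangle\ \ge\ -c\langle\phi^v,\log\rangle-\langle|\phi^v|,x^{-\beta}\rangle\ =\ \langle\phi^v,h^v\rangle. \tag{5.8}$$
For $v=0$ this reads $\langle h^0,g\rangle\ge\|h^0\|^2$. Hence $J_0=\|h^0\|>0$.

Let $r>1$. By (5.1), $h^v\in\mathcal B$, and $\langle h^v,e\rangle$ is finite and continuous in $v$. For $g=h_{u,0}$, (5.8) implies
$$v\langle h^v,e\rangle\ge v\langle g,e\rangle+\|h^v\|^2-\langle h^v,g\rangle\ge v\langle g,e\rangle-\|g\|^2/4 .$$
We can give $\langle h_{u,0},e\rangle$ either sign by taking $|u|$ large. So $\langle h^v,e\rangle$ has the sign of $v$ for large $|v|$, and it vanishes at some $v^*$. If $g\in\mathcal B$ and $\langle g,e\rangle=0$, then (5.8) gives $\langle h^{v^*},g\rangle\ge\|h^{v^*}\|^2$. Hence $J_1=\|h^{v^*}\|$.

In Steps 2 and 3, take $v=v^*$ if [K1] holds and $r>1$, and $v=0$ otherwise. Write $h=h^v$ and $\phi=\phi^v$. Then $v\langle h,e\rangle=0$, and the equality in (5.8) becomes
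$$-c\langle\phi,\log\rangle=\|h\|^2+\langle|\phi|,x^{-\beta}\rangle. \tag{5.9}$$

*Step 2: lower bounds.* Under [K2] and [K3] we use the direction $h$. Under [K1] we use $h_\eta$ from (5.7). We take $x_0$ so small that, on $(0,x_0]$, $|h|\le1$ and the interval of Step 1 contains $[-2,2]$. Then $h_\eta+\delta\mathbf 1_{(x_0/2,x_0]}$ satisfies (2.1) for all small $\eta$ and $|\delta|$. In particular, $J_1=J_0$ when $r\le1$.

We have $Lx^{-\beta}=k^{-1/2}(x/t)^{-\beta}$ and $k^{-1/2}\log t=o(\epsilon_N)$. So the densities of Lemma 7.2 with $\tau=\pm1$ eventually lie in $\mathcal H_N$, with $a=\alpha_1\pm c/\sqrt k$.

An estimator errs under $\tau=1$ if $\hat a\le\alpha_1$, and under $\tau=-1$ if $\hat a\ge\alpha_1$. By Lemma 7.2 and the Neyman–Pearson lemma, these two probabilities sum to at least $2\Phi(-\|h\|)-o(1)$, with $h_\eta$ in place of $h$ under [K1]. Letting $\eta\to0$ gives all the lower bounds.

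*Step 3: upper bounds.* Put $\psi:=\phi/e$. It vanishes near $0$ and tends to $-v$ at infinity, with $\psi'(x)=O(x^{-\alpha_2-1}\log x)$. Define
$$\Psi_N:=\frac{\int S_N(tx)\,d\psi(x)}{S_N(t)-S_N(2t)},\qquad\chi(a):=\frac{\int_0^\infty\psi(x)x^{-a-1}dx}{\int_1^2x^{-a-1}dx},\qquad\kappa:=\frac1{(1+r)(1-2^{-\alpha_1})}.$$
Then $\chi(\alpha_1)=\kappa\langle\phi,1\rangle=0$, and $\chi'(\alpha_1)=-\kappa\langle\phi,\log\rangle>0$ by (5.9). Let $\hat a:=\chi^{-1}(\Psi_N)$, using the local inverse at $\alpha_1$, and let $\hat a:=\alpha_1$ when this is undefined. If $v=0$, then $\int d\psi=0$ and the number of pairs cancels from $\Psi_N$. So $\hat a$ is available under [K2].

Take any sequence $F_N$ in $\mathcal H_N$, with exponents $a_N$. It is close to $F_0$, because $\epsilon_N\log t\to0$. Its density at $tx$ is proportional to $x^{-a_N-1}\exp\{k^{-1/2}\varrho_N(x)\}$, where $|\varrho_N(x)|\le x^{-\beta}$.

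We expand the exponential on the support of $\psi$ and use $\int\overline F_N(tx)\,d\psi(x)=\int\psi(x)\,dF_N(tx)$. The denominator of $\Psi_N$ has relative error $O_{\mathbf P}(k^{-1/2})$, which is negligible because $\chi(a_N)\to0$. This gives
$$\sqrt k\{\Psi_N-\chi(a_N)\}=\kappa\{\langle\phi,\varrho_N\rangle+\xi_N\}+o_{\mathbf P}(1),\qquad\xi_N:=(1+r)\int R_N\,d\psi .$$
By Lemma 7.1, part (i) if $v=0$ and part (ii) otherwise, $\xi_N$ converges in law to
$$-\mathbb W\bigl(e\,(\psi(\infty)-\psi)\bigr)=\mathbb W(\phi+ve)=\mathbb W(h).$$
Inverting $\chi$, we obtain
$$-\langle\phi,\log\rangle\sqrt k(\hat a-a_N)=\langle\phi,\varrho_N\rangle+\xi_N+o_{\mathbf P}(1).$$
Now $|\langle\phi,\varrho_N\rangle|\le\langle|\phi|,x^{-\beta}\rangle$. By (5.9), the event $\pm\sqrt k(\hat a-a_N)\ge c$ therefore forces $\pm\xi_N\ge\|h\|^2+o_{\mathbf P}(1)$. Its probability is at most $\Phi(-\|h\|)+o(1)$.

*Step 4: $J_1\ge rJ_0$ for $r>1$.* Let $h=h^{v^*}$ and put
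$$\bar h(x):=\alpha_1x^{\alpha_1}\int_x^\infty h(y)y^{-\alpha_1-1}dy,\qquad g:=(1-q)h+q\bar h .$$
Averaging (2.1) shows that $\bar h$ satisfies it with $u-c\gamma_1$ in place of $u$. Hence $g$ also satisfies (2.1).

Differentiation gives $h=\bar h-x\bar h'/\alpha_1$ and $g=\bar h-x\bar h'/\alpha_2$. Therefore
$$(\alpha_1^2h^2-\alpha_2^2g^2)\,x^{-\alpha-1}=(\alpha_2-\alpha_1)\,(\bar h^2x^{-\alpha})'. \tag{5.10}$$
At infinity $\bar h=O(\log x)$. Near zero, the condition $\langle h,e\rangle=0$ gives
$$\bar h(x)=-\alpha_1x^{\alpha_1}\int_0^xh(y)y^{-\alpha_1-1}dy=O(x^{\alpha_2}).$$
As $\alpha_2>\alpha_1$, the function $\bar h^2x^{-\alpha}$ vanishes at both ends. Integrating (5.10) yields $\|h\|=r\|g\|$. Thus $g\in\mathcal B$ and $J_1=r\|g\|\ge rJ_0$. ∎

### 5.5. Proof of Theorem 4.1

Put $\overline G(x):=M/x$ and $dF(x):=x\,dP(x)/M$. Then $F$ is a df, $dP=\overline G\,dF$, $\alpha_2=1$ and $r=\gamma/(1-\gamma)$. Lemma 7.1 applies, by the remark that follows it.

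By the uniform form of (1.1), for every $\delta>0$,
$$\overline P(tx)/\overline P(t)=x^{-\alpha}+o(k^{-1/2})\,x^{-\alpha+\delta}\quad\text{uniformly in }x\ge1/2.$$
Since $M\overline F(x)=x\overline P(x)+\int_x^\infty\overline P(y)\,dy$ and $\alpha>1$, (5.2) holds with $\Lambda=0$.

In (1.4) we now have $\Sigma_0=k\hat t/M$, $\Sigma_1=\Sigma_0\hat\gamma^H$ and $U=\Sigma_0(1+E_N)$. So $H_N=\tilde\gamma$. The result is (5.6), because $\gamma/m=\min(\gamma,1-\gamma)$. ∎

## 6. Conclusion

A parametric truncation model improves tail-index estimation at first order when the number of lost observations is known and $\gamma_1>\gamma_2$. The two pieces of information together let the observations below the threshold measure the mass above it. The optimal variance is then divided by $(\gamma_1/\gamma_2)^2$, and the estimator (1.4) achieves this without knowing which regime holds. Unlike the estimator of Mancer et al., it needs the fitted model to be accurate in the body of $G$ as well as in its tail. Our results are asymptotic, and we have not studied finite-sample behaviour.

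## 7. Appendix

**Lemma 7.1.** *Let $k\sim N\int_t^\infty\overline G\,dF$, let the true df $F_N$ be close to $F$, and assume [A0] and [A1]. Then $\hat s\to1$ and $\hat q\to q$ in probability. For every $\eta\in(0,1)$ and $\zeta>\alpha_2/2$, the following hold, with weak convergence for $|\cdot|_\zeta$.*

*(i) $R_N(x)-R_N(1)$ converges to $-\mathbb W\bigl(e(\mathbf 1_{(0,x]}-\mathbf 1_{(0,1]})\bigr)/(1+r)$.*

*(ii) If $r>1$, $R_N(x)$ converges to $-\mathbb W(e\mathbf 1_{(0,x]})/(1+r)$.*

*(iii) If $r\le1$, $\hat qR_N(1)\to0$ in probability.*

*Proof.* The variables $Z_i:=\mathbf X_i\mathbf 1(\mathbf X_i\le\mathbf Y_i)$, $i\le N$, are independent, with law $\overline G\,dF_N$ on $(0,\infty)$. Put
$$\pi_N(x):=\frac Nk\mathbf P(Z_1>tx),\qquad w_N(x):=\frac{\overline G(t)}{\overline G(tx)},\qquad d_N:=\frac k{N\overline F_N(t)\overline G(t)}.$$
Regular variation, closeness and Potter's inequalities give $\overline F_N(t)\sim\overline F(t)$ and $d_N\to1/(1+r)$. They also give $\pi_N(x)\to x^{-\alpha}$ and $w_N\to e$ locally uniformly. Finally, for $x\ge\eta$ and any fixed $\delta>0$,
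$$\overline F_N(tx)\le K\overline F(t)x^{-\alpha_1/3},\qquad\pi_N(x)\le Kx^{-\alpha_2},\qquad w_N(x)\le Kx^{\alpha_2+\delta}. \tag{7.1}$$
The number of $Z_i>tx$, divided by $k$, tends to $x^{-\alpha}$ in probability. Hence $\hat s\to1$.

*The case $\hat\theta=\theta$.* The uniform tail empirical process converges weakly to a Wiener process for the norm $\sup_{0<s\le K}s^{-\delta}|\cdot|$, for every $0\le\delta<1/2$ (Einmahl et al., 2006, Proposition 3.1). The process
$$\nu_N(x):=k^{-1/2}\sum_{i=1}^N\{\mathbf 1(Z_i>tx)-\mathbf P(Z_1>tx)\}$$
has the law of that process evaluated at $\pi_N(x)$. By (7.1), it converges weakly to $\mathbb W(\mathbf 1_{(x,\infty)})$ for $|\cdot|_{-\epsilon}$, for every $0<\epsilon<\alpha_2/2$.

Integration by parts gives
$$R_N(x)-R_N(1)=d_N\Bigl\{w_N(x)\nu_N(x)-\nu_N(1)-\int_1^x\nu_N\,dw_N\Bigr\}.$$
Pass to an almost surely convergent version of $\nu_N$. As $w_N$ is monotone, the right side converges locally uniformly, and its limit is the process in (i). By (7.1) it is $O(x^{\alpha_2+\delta-\epsilon})$, uniformly in large $N$. Choosing $\alpha_2+\delta-\epsilon<\zeta$ proves (i).

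The variable $R_N(x)$ is centred, with variance at most $d_N^2V_N(x)$, where
$$V_N(x):=\frac Nk\,\overline G(t)^2\int_0^{tx}\frac{dF_N}{\overline G}.$$
For $0<x<1$ we have $V_N(1)-V_N(x)=-\int_x^1w_N^2\,d\pi_N\to\|e\mathbf 1_{(x,1]}\|^2$. If $r\le1$, (5.1) then gives $V_N(1)\to\infty$.

If $r>1$, the ratio $\overline F/\overline G$ is regularly varying with positive index $\alpha_2-\alpha_1$. Splitting into dyadic intervals and using Potter's inequalities gives $\int_0^sdF/\overline G=O(\overline F(s)/\overline G(s))$. Hence
$$\limsup_NV_N(x)\le Kx^{\alpha_2-\alpha_1},\qquad 0<x\le1.$$
It follows that $V_N(1)\to(r+1)/(r-1)$. It also follows that $\limsup_N\mathbf ER_N(\eta')^2\to0$ as $\eta'\to0$. Applying (i) on $[\eta',\infty)$ to $R_N-R_N(\eta')$ and letting $\eta'\to0$ proves (ii).

Replace $\hat t$ by $t$ in the sum defining $\hat q$. This changes the sum by a factor $1+o_{\mathbf P}(1)$, because $\overline G(\hat t)/\overline G(t)\to1$. The new sum consists of $N$ independent terms in $[0,1]$, lost pairs contributing $0$. Its mean is $k\{\pi_N(1)+V_N(1)\}\to\infty$. Hence
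$$\hat q=\frac{2+o_{\mathbf P}(1)}{1+V_N(1)}\overset{\mathbf P}\to q. \tag{7.2}$$
Since $R_N(1)=O_{\mathbf P}(V_N(1)^{1/2})$, this also proves (iii).

*Estimated $\theta$.* Closeness implies $\sup_N\int\log^4(2+x)\,dF_N<\infty$, so $\max_i\log(2+X_i)=O_{\mathbf P}(N^{1/4})$. By [A0] and [A1], uniformly in $i$,
$$\bigl|\overline G(X_i)/\overline G_{\hat\theta}(X_i)-1\bigr|\le O_{\mathbf P}(N^{-1/2})\log(2+X_i)=o_{\mathbf P}(1). \tag{7.3}$$
So (7.2) is unchanged. Next, by (7.1),
$$\mathbf E\,\frac1N\sum_{X_i>\eta t}\frac{\log(2+X_i)}{\overline G(X_i)}=\int_{\eta t}^\infty\log(2+x)\,dF_N=O(\overline F(t)\log t).$$
Thus $R_N(x)-R_N(1)$ changes by $O_{\mathbf P}(\sqrt{k/N}\log t)$, uniformly in $x\ge\eta$. This is $o_{\mathbf P}(1)$, because $k/N=O(\overline F(t))$.

In the same way $S_N(t)$ changes by $O_{\mathbf P}(N^{-1/2})$. So $R_N(1)$ changes by $O_{\mathbf P}(\Delta_N)$, where
$$\Delta_N^2:=\frac k{N\overline F(t)^2}\asymp\frac{\overline G(t)}{\overline F(t)}\asymp\frac Nk\overline G(t)^2=O(V_N(1)).$$
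If $r>1$, then $\Delta_N\to0$ and (ii) persists. If $r\le1$, we still have $R_N(1)=O_{\mathbf P}(V_N(1)^{1/2})$, and (iii) persists. ∎

*Remark.* Replacing $N$ by $\hat N=N+O_{\mathbf P}(\sqrt N)$ perturbs the weights within the bound (7.3), so the lemma is unaffected. When $\hat\theta=\theta$, the proof uses only that the $Z_i$ are independent with law $\overline G\,dF_N$ on $(0,\infty)$, for a positive, continuous, nonincreasing and regularly varying function $\overline G$. That function need not be bounded by $1$.

**Lemma 7.2.** *Let $h$ be a direction, balanced if [K1] holds, and let $x_0>0$. For $\tau\in\mathbb R$ put*
$$h_{N,\tau}:=\tau h+\delta_{N,\tau}\mathbf 1_{(x_0/2,x_0]},\qquad\ell_\tau(x):=\exp\{k^{-1/2}h_{N,\tau}(x/t)\},\qquad z_\tau:=\int\ell_\tau\,dF_0 .$$
*There are numbers $\delta_{N,\tau}\to0$, equal to $0$ under [K2] and [K3], and admissible choices of $N'$ or $G'$, with the following property. When $\mathbf X$ has density $\ell_\tau f_0/z_\tau$, the law of the data is within $o(1)$ in total variation of a law $Q_{N,\tau}$ such that, under $Q_{N,0}$,*
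$$\log\frac{dQ_{N,\tau}}{dQ_{N,0}}=\tau\Xi_N-\frac{\tau^2}2\|h\|^2+o_{\mathbf P}(1),\qquad\Xi_N\overset{\mathcal D}\to\mathcal N(0,\|h\|^2).$$

*Proof.* Let $\omega_N:=1-k^{-2/5}$ under [K3] and $\omega_N:=1$ otherwise. Define $Q_{N,\tau}$ by taking $N$ independent units. Each is recorded according to the sub-probability measure $\omega_N\ell_\tau(x)\mathbf 1(x\le y)\,dF_0(x)\,dG(y)$, and is lost otherwise.

With a fixed $\delta$ in place of $\delta_{N,\tau}$, dominated convergence gives
$$\sqrt k\,t^{\alpha_1}(z_\tau-1)\to\frac{\langle\tau h+\delta\mathbf 1_{(x_0/2,x_0]},e\rangle}{1+r}. \tag{7.4}$$

*Case [K1].* The limit in (7.4) is a positive multiple of $\delta$, and the left side is continuous and strictly increasing in $\delta$. So we can choose $\delta_{N,\tau}\to0$ with $z_\tau=1$, and then $\delta_{N,0}=0$. The data have law exactly $Q_{N,\tau}$.

*Case [K2].* Take $N':=\lfloor Nz_\tau\rfloor$, which is admissible by (7.4). Put $p_\tau:=\int\ell_\tau\overline G\,dF_0\to p$. The number $n$ is binomial $(N',p_\tau/z_\tau)$, whereas under $Q_{N,\tau}$ it is binomial $(N,p_\tau)$. The means differ by at most $1$, and the variances diverge with ratio tending to $1$. By the local limit theorem, the total variation distance tends to $0$. Given $n$, the recorded pairs have the same law in both models.

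*Case [K3].* By (7.4), $0\le1-\omega_Nz_\tau=o(\epsilon_N)$ for large $N$. Let $G'$ be the mixture of $G$, with weight $\omega_Nz_\tau$, and the uniform law on $(0,1)$. It is admissible. Pairs from the uniform component are always lost, since $\mathbf X\ge1$. So the data have law exactly $Q_{N,\tau}$.

It remains to expand the likelihood ratio. With $B_N:=\omega_N\int(\ell_\tau-1)\overline G\,dF_0$,
$$\log\frac{dQ_{N,\tau}}{dQ_{N,0}}=k^{-1/2}\sum_{i=1}^nh_{N,\tau}(X_i/t)+(N-n)\log\Bigl(1-\frac{B_N}{1-\omega_Np}\Bigr).$$
For measurable $g$ vanishing near $0$ with $|g(x)|\le Kx^{\alpha_1/2}$, dominated convergence gives
$$\frac Nk\int g(x/t)\,\overline G(x)\,dF_0(x)\to\langle g,1\rangle.$$
Let $\mu_N=O(\sqrt k)$ be the mean of the first term of the log-likelihood ratio. Let $\Xi_N$ be the centred version of $k^{-1/2}\sum_ih(X_i/t)$. The first term equals $\mu_N+\tau\Xi_N+o_{\mathbf P}(1)$, and Lyapunov's theorem gives the limit of $\Xi_N$.

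Expanding the exponential gives $NB_N=\mu_N+\tau^2\|h\|^2/2+o(1)$. Since $N-n=N(1-\omega_Np)+O_{\mathbf P}(\sqrt N)$ and $p<1$, the second term equals $-NB_N+O_{\mathbf P}(\sqrt{k/N})$. Adding the two terms completes the proof. ∎
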